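\documentclass[a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\pow}[1]{{\sf pow}\,#1}
\newcommand{\uce}[1]{{\sf uce}\,#1}
\newcommand{\Int}{{\sf int}}
\newcommand{\E}{\mathbb{E}}

\title{Frankl's Conjecture for Dense Families:\\ More than a Quarter of All Subsets Form an FC-family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Frankl's conjecture asserts that a finite union-closed family with a
  nonempty member has an element lying in at least half of its
  members. A family is an FC-family if its own union contains such an
  element for every union-closed family that includes it. We prove
  that any $2^{n-2}$ or more nonempty subsets of an $n$-element set
  form an FC-family, whatever their sizes. The bound is exact for
  $n=3,4$, so $1/4$ is the least density above which, for all $n\ge2$,
  every family is an FC-family. For each $n\ge7$ there is a non-FC
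  family of density $27/128$. As a consequence of the main theorem,
  Frankl's conjecture holds for union-closed families of at least
  $2^{n-2}$ subsets of an $n$-element set. The best bound in the
  literature is $(1/2-c)2^n$, for a small constant $c>0$. The proof
  uses an explicit weight function and needs no computer search.
\end{abstract}

\section{Introduction}
Frankl's conjecture says that every finite union-closed family with a
nonempty member has an \emph{abundant} element, that is, one lying in
at least half of the members. Sometimes a small part of the family
already shows where such an element is. A two-element member always
contains one, although a three-element member need not
\cite{sarvate}. Subfamilies that always contain an abundant element in
their union are called FC-families. A counterexample includes none of
them, and this restriction underlies the verification of the
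conjecture on small domains.

Most known FC-families were found one at a time, by choosing weights
for the elements and checking them by case analysis or by
computer. General results mostly concern uniform families, whose
members have equal size. In this work we ask how many subsets of an
$n$-element set force an FC-family when nothing is known about their
sizes or structure. We show that a quarter of all subsets is enough,
provided that the empty set is not counted.

\paragraph{Related work.}
Poonen \cite{poonen} characterized FC-families by weight functions.
Vaughan \cite{vaughan} and Morris \cite{morris} found further examples,
and Morris classified those on five elements. Our starting point is
the paper of Mari\'c, \v Zivkovi\'c and Vu\v ckovi\'c \cite{source}.
They verified uniform FC-families in Isabelle/HOL, among them any four
three-element subsets of a seven-element set, and proposed to study
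families that need not be uniform. They later classified all
FC-families on six elements \cite{six}. Pulaj \cite{pulaj} found the
number of three-element sets that forces an FC-family, and Pulaj and
Wood \cite{wood} gave values and bounds for larger uniformities.

A separate line of work treats union-closed families with many
subsets of an $n$-element set. Cz\'edli \cite{czedli} proved the
conjecture for at least $2^n-2^{n/2}$ sets. The bound was lowered to
$\frac23 2^n$ by Balla, Bollob\'as and Eccles \cite{bbe}, to
$(\frac23-\frac1{104})2^n$ by Eccles \cite{eccles}, and to
$(\frac12-c)2^n$, for an unspecified small $c>0$, by Karpas
\cite{karpas}. These theorems assume that the whole family is dense.
For arbitrary families, the entropy method of Gilmer \cite{gilmer}
gives an element in more than $38\%$ of the members \cite{ahs}.

Fourier analysis was introduced to the problem by Karpas, and the
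identity in Proposition \ref{prop:fourier}(1) is the exact form of a
standard inequality that he uses. Our Lemma \ref{lem:stab} is an
explicit stability statement in the spirit of Friedgut, Kalai and Naor
\cite{fkn} and Kindler and Safra \cite{ks}. The elements of
$X\setminus\Int_F X$ below are the roots of \cite{eccles,karpas}. The
test families in Theorem \ref{thm:criterion} generalize those used by
Morris. That theorem is only a tool here, and we include its proof to
keep the paper self-contained.

\smallskip
Our main contribution is Theorem \ref{thm:main}: \emph{any $2^{n-2}$ or
more nonempty subsets of an $n$-element set form an FC-family.} Thus a
union-closed family on any domain satisfies the conjecture as soon as
its nonempty members make up a quarter of the subsets of some set. The
theorem also lowers the density in Karpas's result from $1/2-c$ to
$1/4$ (Theorem \ref{thm:frankl}). The bound in Theorem \ref{thm:main}
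is exact for $n=3,4$. We do not determine the exact bound for large
$n$, but we show that it exceeds $\frac{27}{128}2^n>0.21\cdot2^n$ for
all $n\ge7$ (Theorem \ref{thm:sharp}).

\paragraph{Background and notation.}
All sets and families are finite. We write $\pow{N}$ for the family of
subsets of $N$, and $X+j$, $X-j$ for $X\cup\{j\}$, $X\setminus\{j\}$.
The \emph{density} of $V\subseteq\pow{N}$ is $|V|/2^{|N|}$.
Probabilities and expectations refer to a uniformly random subset $X$
of the current domain. A family is an \emph{up-set} if it is closed
under taking supersets within the domain. The union of all members of
$F$ contained in $X$ is denoted by $\Int_F X$. Besides Parseval's
identity we use two published results, Poonen's theorem and the
edge-isoperimetric inequality for the cube. Both are stated where they
are needed.

\paragraph{Outline.}
Section \ref{sec:frankl} expresses the FC property by inequalities for
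up-sets. Section \ref{sec:iso} proves a weighted isoperimetric
inequality of this form. Section \ref{sec:critical} defines weights for
minimal dense families and shows that they meet its assumptions. The
main results are derived in Section \ref{sec:fc}, and Section
\ref{sec:concl} lists remaining questions.

\section{Frankl's Families}
\label{sec:frankl}

\subsection{FC-families and Shares}
\begin{definition}
  Let $F_c$ be a family and $S=\bigcup F_c$. It is an \emph{FC-family}
  if every union-closed $F\supseteq F_c$ has an abundant element in
  $S$.

  A \emph{union closed extension} of $F_c$ is a union-closed
  $B\subseteq\pow{S}$ such that $Y\cup A\in B$ for all $Y\in B$ and
  $A\in F_c$. These extensions form the collection $\uce{F_c}$.

  A \emph{weight function} assigns reals $w_j\ge0$, not all zero, to
  the elements $j\in S$. The \emph{share} of $B\subseteq\pow{S}$ is
  $\bar w(B)=\sum_{Y\in B}\bigl(2\sum_{j\in Y}w_j-\sum_{j\in S}w_j\bigr)$.
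\end{definition}

The terminology follows \cite{source}. As in \cite{poonen,morris}, we
require the abundant element to lie in $S$.

\begin{proposition}[Poonen \cite{poonen}]
  \label{prop:poonen}
  $F_c$ is an FC-family if and only if there is a weight function $w$
  with $\bar w(B)\ge0$ for all $B\in\uce{F_c}$.
\end{proposition}

\subsection{FC Characterization by Up-sets}
\begin{definition}
  For $C\subseteq\pow{N}$ and $j\in N$, let $\partial_jC$ be the number
  of sets $X\in C$ with $X+j\notin C$. The \emph{coefficients} of an
  up-set $V\subseteq\pow{N}$ are the numbers
  $v_j=2^{-|N|}\partial_j(\pow{N}\setminus V)$.

  For $i\in S=\bigcup F_c$, the \emph{up-set of $i$} is
  $U_i=\{X\subseteq S-i:\ i\in\Int_{F_c}(X+i)\}$. A weight function is
  \emph{admissible} if
  \begin{equation}
    \label{eq:adm}
    \sum_{j\in S-i}v_jw_j\ \ge\ w_i(1-\mu)
  \end{equation}
  for every $i\in S$ and every up-set $V$ with $U_i\subseteq
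  V\subseteq\pow{(S-i)}$. Here $\mu$ is the density of $V$ and the
  $v_j$ are its coefficients.
\end{definition}

Note that $V$ has density $\mu+v_j$ among the sets containing $j$, and
density $\mu-v_j$ among those avoiding $j$.

\begin{example}
  \label{ex:triple}
  Let $F_c=\{\{1,2,3\}\}$. Then $U_1=\{\{2,3\}\}$ has
  $\mu=v_2=v_3=1/4$, and (\ref{eq:adm}) reads $w_2+w_3\ge3w_1$. Adding
  the three inequalities of this kind shows that no weight function is
  admissible.
\end{example}

First we extend (\ref{eq:adm}) from up-sets to functions. We write
$a_+=\max(a,0)$.

\begin{lemma}
  \label{lem:func}
  Let $w$ be admissible, and let $\lambda\ge0$ be a function on the
  subsets of $S$ containing $i$, with $\lambda(X)=0$ whenever
  $X-i\in U_i$. Then
  \[
    w_i\sum_{X\ni i}\lambda(X)\ \le\ \sum_{j\ne i}w_j
    \sum_{X\ni i,\ X\not\ni j}\bigl(\lambda(X)-\lambda(X+j)\bigr)_+ .
  \]
\end{lemma}
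\begin{proof}
  By integrating over the level sets of $\lambda$, it suffices to show
  that $\Phi(C)=\sum_{j\neq i} w_j\partial_jC-w_i|C|$ is nonnegative
  for all $C\subseteq\pow{(S-i)}\setminus U_i$. Among the minimizers of
  $\Phi$ choose $C$ of largest size. Fix $j$ and identify $C$ with the
  pair $(C_0,C_1)$, where $C_0=\{X\in C:j\notin X\}$ and
  $C_1=\{X-j:j\in X\in C\}$.

  The families $C'=(C_0\cup C_1,C_1)$ and $C''=(C_0,C_0\cap C_1)$ are
  also disjoint from $U_i$, and all three families have
  $\partial_j=|C_0\setminus C_1|$. For $l\ne j$, checking each pair
  $X,X+l$ gives
  $\partial_l(C_0\cup C_1)+\partial_l(C_0\cap C_1)\le\partial_lC_0+\partial_lC_1$.
  Hence $\Phi(C')+\Phi(C'')\le2\Phi(C)$, so $C'$ is a minimizer. Since
  $C'\supseteq C$, we get $C_1\subseteq C_0$. This holds for all $j$,
  so the complement of $C$ is an up-set containing $U_i$. Now
  $\Phi(C)\ge0$ is (\ref{eq:adm}).
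\qed\end{proof}

\begin{theorem}
  \label{thm:criterion}
  $F_c$ is an FC-family if and only if it has an admissible weight
  function.
\end{theorem}
\begin{proof}
  For $i$ and $V$ as in (\ref{eq:adm}), the family
  $\{X\subseteq S:i\notin X\text{ or }X-i\in V\}$ belongs to
  $\uce{F_c}$ and has share
  $2^{|S|-1}\bigl(\sum_jv_jw_j-w_i(1-\mu)\bigr)$. So the condition is
  necessary, by Proposition \ref{prop:poonen}.

  Conversely, let $w$ be admissible and $B\in\uce{F_c}$. Let $r_j$
  count the $Y\in B$ with $Y+j\notin B$, and let $s_j$ count those with
  $Y-j\notin B$. Then $\bar w(B)=\sum_jw_j(s_j-r_j)$.

  For $Y\in B$ put $E(Y)=\{X\subseteq S:\Int_BX=Y\}$. For $i\notin Y$
  let $n_i(Y)$ be the number of members of $E(Y)$ containing $i$. It is
  positive exactly when $Y+i\notin B$. Define $\lambda_i(X)=1/n_i(Y)$
  if $X\in E(Y)$ and $i\in X\setminus Y$ for some $Y\in B$, and
  $\lambda_i(X)=0$ otherwise. Then $\sum_X\lambda_i(X)=r_i$. If
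  $X\in E(Y)$ and $i\in A\subseteq X$ with $A\in F_c$, then
  $Y\cup A\in B$ and so $i\in Y$. Thus Lemma \ref{lem:func} applies to
  $\lambda_i$. Summing over $i$, we see that $\bar w(B)\ge0$ follows if,
  for each $j$,
  \begin{equation}
    \label{eq:charge}
    \sum_{X\not\ni j}\ \sum_{i\in X}\bigl(\lambda_i(X)-\lambda_i(X+j)\bigr)_+\ \le\ s_j .
  \end{equation}

  Consider a term with $\lambda_i(X)>0$, and let $Y=\Int_BX$ and
  $Y'=\Int_B(X+j)$. If $i\notin Y'$, the map
  $Z\mapsto Y\cup(Z\setminus Y')$ is an injection of $E(Y')$ into
  $E(Y)$ that preserves the presence of $i$. Then $n_i(Y')\le n_i(Y)$
  and the term is zero.

  So a positive term has $i\in Y'$. Since $Y'-j\subseteq X$ contains
  $i\notin Y$, we have $Y'-j\notin B$, and $Y'$ is counted by $s_j$.
  Fix such a $Y'$. It determines $Y=\Int_B(Y'-j)$ and the set
  $Q=(Y'-j)\setminus Y$, which contains $i$. For $Q'\subseteq Q$ and
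  $Z\in E(Y')$, the set $Y\cup Q'\cup(Z\setminus Y')$ belongs to
  $E(Y)$. Indeed, a member of $B$ inside it lies in $Z$, hence in $Y'$,
  hence in $Y'-j$, hence in $Y$. These sets are distinct, so
  $n_i(Y)\ge2^{|Q|-1}|E(Y')|$. There are at most $|E(Y')|$ choices of
  $X$ and $|Q|$ choices of $i$. The terms belonging to $Y'$ therefore
  sum to at most $|Q|/2^{|Q|-1}\le1$. This proves (\ref{eq:charge}),
  and Proposition \ref{prop:poonen} completes the proof.
\qed\end{proof}

\section{A Weighted Isoperimetric Inequality}
\label{sec:iso}

In this section $V\subseteq\pow{N}$ is an up-set with indicator $f$,
density $\mu$ and coefficients $v_j$. We number the elements of $N$ so
that $v_1\ge v_2\ge\cdots$.

\subsection{Coefficients of Up-sets}
Let $\chi_j(X)$ be $1$ if $j\in X$ and $-1$ otherwise, and let
$\hat f(K)=\E\bigl[f\prod_{j\in K}\chi_j\bigr]$. Then
$\mu=\hat f(\emptyset)$ and $v_j=\hat f(\{j\})$.

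\begin{definition}
  For $j\ne l$ put $b_{jl}=\hat f(\{j,l\})$. Put also
  \begin{gather*}
    t=\sum_jv_j,\qquad t_k=\sum_{j\le k}v_j,\qquad \tau_k=t-t_k,\qquad W=\sum_jv_j^2,\\
    R=\sum_{|K|\ge3}(|K|-2)\hat f(K)^2,\qquad \sigma=\min(\mu,1-\mu)-\tfrac14 .
  \end{gather*}
  Let $H_j$ be the sum of $\hat f(K)^2$ over the sets $K\ni j$ with
  $|K|\ge3$, and let $H_{jl}$ be the part of this sum with $l\in K$.
  Finally, $\|a\|$ is the distance from $a$ to the nearest multiple of
  $1/4$, and $\psi(a)=\|a\|(1/4-\|a\|)$.
\end{definition}

\begin{proposition}
  \label{prop:fourier}\hfill
  \begin{enumerate}
  \item $R=t/2+W-2\mu(1-\mu)$, and $\sum_{l\ne j}b_{jl}^2=v_j/2-v_j^2-H_j$.
  \item $R\ge H_j\ge H_{jl}$, \ $3R\ge\sum_jH_j$, and $2R\ge\sum_{l\ne j}H_{jl}$.
  \item $H_j\ge\psi(v_j)$, \ $H_{jl}\ge\psi(b_{jl})$, and $|b_{jl}|\le\min(v_j,v_l,1/4)$.
  \item $t_2\le1/2$, \ $t_3\le1/2+\sigma\le3/4$, and $t_4\le3/4$,
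    whenever these are defined.
  \end{enumerate}
\end{proposition}
\begin{proof}
  The function $g(X)=f(X+j)-f(X)$ on $\pow{(N-j)}$ has values in
  $\{0,1\}$, mean $p=2v_j$, and $\hat g(K)=2\hat f(K+j)$. By Parseval,
  $\sum_{K\ni j}\hat f(K)^2=v_j/2$ and
  $\sum_{K\ne\emptyset}\hat f(K)^2=\mu(1-\mu)$. This gives (1). Part
  (2) follows by comparing the multiples of each $\hat f(K)^2$.

  For (3), let $X^c$ be the complement of $X$ in $N-j$. Then
  \[
    \sum_{|K|\text{ even}}\hat g(K)^2=\tfrac12\bigl(p+\E[g(X)g(X^c)]\bigr)\ge p/2,
  \]
  so $4H_j\ge p(1/2-p)$. The same argument for $1-g$ gives
  $4H_j\ge(1-p)(p-1/2)$. Together these say that $H_j\ge\psi(v_j)$.
  Also $2|b_{jl}|\le\E g=2v_j$. The function $g(X+l)-g(X)$ on
  $\pow{(N-j-l)}$ has values in $\{-1,0,1\}$, mean $4b_{jl}$ and
  variance $16H_{jl}$. Hence $|4b_{jl}|\le1$ and
  $16H_{jl}\ge|4b_{jl}|-|4b_{jl}|^2$.

  For (4), let $L_k=\chi_1+\dots+\chi_k$. Then
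  $t_k=\E[fL_k]\le\E(L_k)_+$, which is $1/2$ for $k=2$ and $3/4$ for
  $k=4$. Moreover $t_3\le\mu+\E(L_3-1)_+=\mu+1/4$. Using $1-f$ and
  $-L_3$ instead gives $t_3\le1-\mu+1/4$.
\qed\end{proof}

Let $T(a)=\sum_{m\ge0}2^{-m}\,{\rm dist}(2^ma,\mathbb Z)$ be the Takagi
function. Harper's edge-isoperimetric inequality \cite{harper}, in the
form given by Lev \cite[Corollary 1]{lev}, says that a subset of
$\pow{N}$ of density $a$ is joined to its complement by at least
$2^{|N|}T(a)$ edges of the cube, and that $T(a)\ge a\log_2(1/a)$. Thus
$t\ge T(\mu)$. For $Y\subseteq K\subseteq N$, let $m_Y$ be the density
of $V$ among the sets $X$ with $X\cap K=Y$. Applying the inequality in
each of these subcubes gives
\begin{equation}
  \label{eq:harper}
  \sum_{j\notin K}v_j\ \ge\ 2^{-|K|}\sum_{Y\subseteq K}T(m_Y).
\end{equation}

\begin{proposition}
  \label{prop:takagi}
  For dyadic $a\in[0,1]$ we have $T(a)=T(1-a)$, and
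  (i) $T(a)\ge1/2$ if $1/4\le a\le3/4$;
  (ii) $T(a)\ge2a$ if $a\le1/3$;
  (iii) $T(a)\ge4a(1-2a)$ if $a\le1/4$.
\end{proposition}
\begin{proof}
  $T$ is even and has period one. For $a\le1/2$,
  \[
    T(a)=a+T(2a)/2=\min(2a,1/2)+T(4a)/4 .
  \]
  This gives (i), and (ii) for $a\le1/4$. For $1/4<a\le1/3$, induction
  on the denominator gives $T(a)=1/2+T(4a-1)/4\ge2a$. Induction also
  gives $T(a)\ge2a(1-a)$ on $[0,1]$, since $a+2a(1-2a)\ge2a(1-a)$ for
  $a\le1/2$. Applying this bound to $T(4a)$ proves (iii).
\qed\end{proof}

\begin{lemma}
  \label{lem:stab}
  If $R<1/80$, $t\ge1/2$ and $v_1\le3/7$, then
  $R\ge\frac5{84}\bigl(\frac43\sigma+t-\frac12\bigr)$.
\end{lemma}
\begin{proof}
  We have $R<5/392=\psi(1/14)$. By Proposition \ref{prop:fourier},
  every number $a$ among the $v_j$ and $b_{jl}$ has $\|a\|<1/14$, and
  therefore $\psi(a)\ge\frac5{28}\|a\|$. It follows that
  \[
    \sum_j\|v_j\|<\tfrac3{14},\qquad \sum_{l\ne j}\|b_{jl}\|<\tfrac2{14}\quad\text{for each }j .
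  \]
  Call $j$ \emph{large} if $|v_j-1/4|<1/14$. As $v_1\le3/7$, every
  other element has $v_j=\|v_j\|<1/14$. Since $t>3/14$, there is a
  large element.

  For large $j$, the sum $\sum_lb_{jl}^2=1/16-(v_j-1/4)^2-H_j$ is at
  most $1/16$, and it exceeds $1/16-1/196-1/80>1/98$. If all $|b_{jl}|$
  were below $1/14$, it would be below $1/98$. So $|b_{jl}|>5/28$ for
  some $l$. This $l$ is unique because $2(5/28)^2>1/16$, and it is
  large because $v_l\ge|b_{jl}|$. Thus the large elements come in
  pairs. If there were four or more, $t_4\le3/4$ would give
  $\sum_j\|v_j\|\ge1/4$. Hence the large elements are $1$ and $2$.

  Put $d_1=1/4-v_1$, $d_2=1/4-v_2$ and $e=1/4-|b_{12}|=\|b_{12}\|$. The
  numbers $\mu\pm(v_1+v_2)+b_{12}$ are densities of $V$ in subcubes, so
  they lie in $[0,1]$. Hence
  $v_1+v_2+|b_{12}|\le\max(\mu,1-\mu)$, that is, $d_1+d_2+e\ge\sigma$.
  For $j=1,2$ we have
  $H_j\ge\frac5{28}\max(|d_j|,e)\ge\frac5{28}(d_j+2e)/3$. Also
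  $\sum_{j\ge3}H_j\ge\frac5{28}\tau_2=\frac5{28}(t-1/2+d_1+d_2)$.
  Adding these bounds gives
  $3R\ge\frac5{28}\bigl(\frac43(d_1+d_2+e)+t-\frac12\bigr)$.
\qed\end{proof}

\subsection{The Inequality}
Proposition \ref{prop:fourier}(1) gives
$\sum_jv_j(1/4+v_j/2)=\mu(1-\mu)+R/2$. So (\ref{eq:adm}) holds if
$w_i\le\mu$ and $w_j\ge1/4+v_j/2$ for all $j$. The weights of Section
\ref{sec:critical} satisfy such lower bounds only up to errors of the
following kind, and we must show that these errors do no harm.

\begin{definition}
  Nonnegative numbers $\beta_j$ are \emph{$\eta$-bounded} if
  $\sum_{m=1}^k2^{-m}\beta_{j_m}\le\eta$ for every sequence
  $j_1,\dots,j_k$ of distinct indices.
\end{definition}

\begin{proposition}
  \label{prop:abel}
  Let $\kappa,\eta\ge0$. If the $\beta_j$ are $\eta$-bounded and, for
  all $k$, any $k$ of the $v_j$ sum to at most $\kappa(1-2^{-k})$, then
  $\sum_jv_j\beta_j\le\kappa\eta$.
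\end{proposition}
\begin{proof}
  List the $\beta_j$ as $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$, followed
  by a zero. Summation by parts gives
  $\sum_jv_j\beta_j\le\kappa\sum_k(1-2^{-k})(\beta_{(k)}-\beta_{(k+1)})
  =\kappa\sum_k2^{-k}\beta_{(k)}$.
\qed\end{proof}

\begin{theorem}
  \label{thm:iso}
  Let $1/4\le\theta\le\min(\mu,1/2)$, $\eta=\theta-1/4$ and
  $y_j=\mu-v_j$. Suppose that the $\beta_j$ are $\eta$-bounded and
  that, for all $j\in N$,
  \[
    \beta_j\le\tfrac14+y_j,\qquad w_j\ge\tfrac14,\qquad
    2w_j\ge\min\bigl(1,\ 2\theta+\tfrac14-y_j-\beta_j\bigr).
  \]
  Then $\sum_jv_jw_j\ge\theta(1-\mu)$.
\end{theorem}
\begin{proof}
  Suppose that $\sum_jv_jw_j<\theta(1-\mu)$. Since $w_j\ge1/4$, the
  number $D=2(1-\mu)-t$ is positive. From $t\ge T(1-\mu)$ and
  Proposition \ref{prop:takagi} we obtain
  \[
    \tfrac14\le\mu<\tfrac23,\qquad \tfrac12\le t<\tfrac32 .
  \]
  Put $x_j=1-\mu-v_j\ge0$, so that $2v_j=1-x_j-y_j$ and
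  $2\mu=1-x_j+y_j$. By (\ref{eq:harper}),
  \begin{equation}
    \label{eq:slice}
    t-v_j\ \ge\ \tfrac12\bigl(T(x_j)+T(y_j)\bigr).
  \end{equation}

  First we remove the minimum from the assumption. If
  $2\theta+1/4-y_j-\beta_j>1$ for some $j$, then $w_j\ge1/2$ and
  $y_j<2\theta-3/4$. The latter gives $x_j,y_j<1/4$, so
  $t-v_j\ge x_j+y_j$ by (\ref{eq:slice}). Then
  $\sum_lv_lw_l\ge v_j/2+(x_j+y_j)/4=1/4\ge\theta(1-\mu)$, a
  contradiction. Therefore
  \begin{equation}
    \label{eq:basic}
    2\theta(1-\mu)\ >\ \bigl(2\theta+\tfrac14-\mu\bigr)t+W-\sum_jv_j\beta_j .
  \end{equation}

  Let $\kappa=\max_kt_k/(1-2^{-k})$ and $\gamma=\kappa-t>0$. We
  substitute Propositions \ref{prop:abel} and \ref{prop:fourier}(1)
  into (\ref{eq:basic}), using $2\theta+1/4-\mu=1/2+\eta-(\mu-\theta)$.
  This gives
  \begin{equation}
    \label{eq:R}
    R\ <\ \eta\gamma-(\mu-\theta)D .
  \end{equation}
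  In particular,
  \begin{equation}
    \label{eq:Rs}
    R<\sigma\gamma\qquad\text{if }\mu\le\tfrac12\text{ or }\kappa\le2(1-\mu).
  \end{equation}
  Indeed, if $\mu\le1/2$ then $\eta\le\sigma$. If $\mu>1/2$ and
  $\kappa\le2(1-\mu)$, then $D\ge\gamma$ and
  $\eta-(\mu-\theta)\le3/4-\mu=\sigma$.

  Write $x=x_1$, $y=y_1$ and $z=\max(x,y)$. Since $\kappa\ge2v_1$, the
  following four cases cover all possibilities.

  \smallskip\noindent\emph{Case 1: $\kappa=2v_1$ and $z\ge1/4$.}
  Here $\kappa\le2(1-\mu)$ and $\gamma=v_1-\tau_1$. As $z\le3/4$,
  (\ref{eq:slice}) gives $\tau_1\ge1/4$, so $0<\gamma\le v_1-1/4$. Also
  $\sigma=1/4-|x-y|/2\le(x+y)/2=1/2-v_1$. Hence
  $R\ge\psi(v_1)=(v_1-1/4)(1/2-v_1)\ge\gamma\sigma$, contrary to
  (\ref{eq:Rs}).

  \smallskip\noindent\emph{Case 2: $\kappa=2v_1$ and $z<1/4$.}
  Write $\tau=\tau_1$ and $W'=W-v_1^2$. Let $\kappa'$ be the maximum of
  $(t_{k+1}-v_1)/(1-2^{-k})$ over $k\ge1$, or zero if $|N|=1$. From
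  $\kappa=2v_1$ we get $\tau\le\kappa'\le v_1$.

  We claim that also $\kappa'\le\tau/(1-z)$. For $j\ge2$ we have
  $v_j\le1/2-v_1=(x+y)/2$, which settles the case $z=0$. Otherwise let
  $\ell=\log_2(1/z)$. By (\ref{eq:slice}), $\tau\ge\ell(x+y)/2$, so
  $t_{k+1}-v_1\le\tau\min(1,k/\ell)$. By concavity,
  $1-2^{-k}\ge(1-z)\min(1,k/\ell)$. The claim follows.

  The numbers $\beta_j$ with $j\ge2$ are $(2\eta-\beta_1)$-bounded. By
  Proposition \ref{prop:abel} and $\kappa'\le v_1$,
  \[
    \sum_jv_j\beta_j\le v_1\beta_1+\kappa'(2\eta-\beta_1)
    \le v_1\bigl(\tfrac14+y\bigr)+\kappa'\bigl(2\theta-\tfrac34-y\bigr).
  \]
  Thus (\ref{eq:basic}) gives $G(\theta)<0$, where
  \[
    G(\theta)=\bigl(2\theta+\tfrac14-\mu\bigr)\tau+W'
    -\kappa'\bigl(2\theta-\tfrac34-y\bigr)-2\theta x-2v_1y .
  \]
  The slope of $G$ is $2(\tau-\kappa'-x)\le0$, so $G(\theta^*)<0$ for
  $\theta^*=\min(\mu,1/2)$. Put $q=x(1-x)+y(1-y)$. Considering $x\ge y$
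  and $x<y$ separately, we find
  \[
    2\theta^*+\tfrac14-\mu=\tfrac34-\tfrac{|x-y|}2,\qquad
    2\theta^*-\tfrac34-y=\tfrac14-z,\qquad 2\theta^*x+2v_1y\le q .
  \]
  Next apply Proposition \ref{prop:fourier}(1) to the restrictions of
  $V$ to the sets containing $1$ and to those avoiding $1$. They have
  densities $1-x$ and $y$, and their coefficients are nonnegative with
  averages $v_j$. This gives $4W'\ge2q-\tau$. Consequently
  \[
    G(\theta^*)\ge\tau\Bigl(\frac12-\frac z2-\frac{1/4-z}{1-z}\Bigr)-\frac q2
    =\tau h(z)-\frac q2,\qquad h(a)=\frac{1+2a^2}{4(1-a)} .
  \]
  By (\ref{eq:slice}) and Proposition \ref{prop:takagi}(iii),
  $\tau\ge2x(1-2x)+2y(1-2y)$. On $[0,1/4]$ the function $h$ increases,
  and $2a(1-2a)h(a)\ge a(1-a)/2$ because
  $(1-2a)(1+2a^2)-(1-a)^2=a^2(1-4a)$. Hence $G(\theta^*)\ge0$, a
  contradiction.

  \smallskip\noindent\emph{Case 3: $\gamma\le1/20$.}
  By (\ref{eq:R}), $R<1/80$. Since $t\ge2v_1-1/20$, Proposition
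  \ref{prop:fourier}(1) gives $R\ge v_1+v_1^2-21/40$, and so
  $v_1\le3/7$. Lemma \ref{lem:stab} now gives
  $R\ge\frac5{63}\sigma\ge\sigma\gamma$. By (\ref{eq:Rs}) we must have
  $\mu>1/2$ and $\kappa>2(1-\mu)>2/3$. Then $\sigma>1/12$ and
  $t>2/3-1/20$, and the same lemma gives the contradiction
  \[
    R>\tfrac5{84}\bigl(\tfrac19+\tfrac7{60}\bigr)=\tfrac{41}{3024}>\tfrac1{80}.
  \]

  \noindent\emph{Case 4: $\kappa>2v_1$ and $\gamma>1/20$.}
  Choose $k\ge2$ attaining $\kappa$, so that
  $\gamma=t_k/(2^k-1)-\tau_k$. The bounds $t_4\le3/4$ and $t<3/2$
  exclude $k\ge4$. If $k=2$, then $\kappa\le2/3$ and $\tau_k<7/60$. If
  $k=3$, then $\kappa\le6/7$ and $\tau_k<2/35$.

  In both cases $2^k\tau_k<1/2$. By (\ref{eq:harper}) for
  $K=\{1,\dots,k\}$, every $m_Y$ has $T(m_Y)<1/2$, so it is within
  $1/4$ of $0$ or $1$. Let $J=\{X:m_{X\cap K}>1/2\}$. This is an up-set
  depending only on $K$. By (\ref{eq:harper}) and Proposition
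  \ref{prop:takagi}(ii), the symmetric difference of $V$ and $J$ has
  density $d\le\tau_k/2<1/16$. Corresponding Fourier coefficients of
  $V$ and $J$ differ by at most $d$. So $J$ has density below
  $2/3+1/16<3/4$. Also $J$ is not of the form $\{X:j\in X\}$, because
  $v_1<\kappa/2\le3/7<1/2-d$.

  Suppose that $J$ has density at most $1/4$. Then $\mu<1/2$ and
  $\sigma\le d\le\tau_k/2$. By Proposition \ref{prop:fourier},
  \[
    R\ge\tfrac13\sum_{j>k}\psi(v_j)\ge\tfrac13\tau_k\bigl(\tfrac14-\tau_k\bigr)
    \ge\sigma\bigl(\tfrac16-\tau_k\bigr)\ge\sigma\gamma,
  \]
  contrary to (\ref{eq:Rs}).

  Hence $k=3$ and $d<1/35$, and $J$ either is $\{X:|X\cap K|\ge2\}$ or
  has density $3/8$ or $5/8$. In the first situation its Fourier
  coefficient at $K$ is $-1/4$, so $R\ge(1/4-d)^2>3/112\ge\gamma/4$,
  contrary to (\ref{eq:R}). Otherwise that coefficient is an odd
  multiple of $1/8$, and we have
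  \[
    R\ge\bigl(\tfrac18-d\bigr)^2,\qquad \bigl|\sigma-\tfrac18\bigr|\le d,\qquad t_3\le\tfrac12+\sigma .
  \]
  If $\mu\le1/2$, this contradicts (\ref{eq:Rs}), because $d<1/24$ and
  so
  \[
    \sigma\gamma\le\bigl(\tfrac18+d\bigr)\bigl(\tfrac17(\tfrac58+d)-2d\bigr)
    \le\tfrac5{448}-\tfrac d7<\tfrac7{448}-\tfrac d4\le R .
  \]
  If $\mu>1/2$, then $\mu-\theta\ge1/4-\sigma$ and $D=1/2+2\sigma-t$.
  Using $t\ge t_3$ in (\ref{eq:R}), we get
  \begin{align*}
    R&<\tfrac14\gamma-\bigl(\tfrac14-\sigma\bigr)D
       =\tfrac27t_3-\sigma t-\tfrac18+2\sigma^2\\
     &\le\bigl(\tfrac12+\sigma\bigr)\bigl(\tfrac27-\sigma\bigr)-\tfrac18+2\sigma^2
       =\bigl(\sigma-\tfrac3{28}\bigr)^2+\tfrac5{784}.
  \end{align*}
  As $|\sigma-3/28|\le1/56+1/35=13/280$, this is at most $669/280^2$.
  But $R\ge(1/8-1/35)^2=729/280^2$. This last contradiction completes
  the proof.
\qed\end{proof}

\section{Critical Families}
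\label{sec:critical}

It will suffice to treat dense families that are not dense on any
smaller domain.

\begin{definition}
  A union-closed family $F_c$ of nonempty subsets of $S$ is
  \emph{critical} on $S$ if $|F_c|\ge2^{|S|-2}$ and
  $|F_c\cap\pow{S'}|<2^{|S'|-2}$ for all $S'\subsetneq S$. (Then
  $S=\bigcup F_c$.) Its \emph{canonical weights} are
  \[
    w_i=\min(u_i,1/2),\qquad\text{where $u_i$ is the density of $U_i$ in $\pow{(S-i)}$.}
  \]
\end{definition}

\begin{example}
  The family $\{\{1,2,3\},\{1,2,4\},\{1,3,4\},\{1,2,3,4\}\}$ is
  critical. Here $U_1$ consists of the subsets of $\{2,3,4\}$ with at
  least two elements, and $U_2=\{\{1,3\},\{1,4\},\{1,3,4\}\}$. The
  canonical weights are $1/2$, $3/8$, $3/8$, $3/8$.
\end{example}

\begin{lemma}
  \label{lem:critical}
  The canonical weights of a critical family are admissible.
\end{lemma}
\begin{proof}
  Fix $i\in S$. Write $N=S-i$, $U=U_i$, $u=u_i$, $\theta=w_i$ and
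  $\Int=\Int_{F_c}$. For a random $X\subseteq N$ put
  $a_0=\Pr[X\in F_c]$ and $a_1=\Pr[X+i\in F_c]$. Criticality gives
  $a_0<1/4$ and $a_0+a_1\ge1/2$. Hence $u\ge a_1>1/4$. As $i$ is
  arbitrary, all canonical weights exceed $1/4$.

  Let $V\supseteq U$ be an up-set, with $\mu$, $v_j$ and $y_j$ as
  before. Then $1/4\le\theta\le\min(\mu,1/2)$. We construct numbers
  $\beta_j$ for Theorem \ref{thm:iso}. For $j\in N$ put
  \[
    g_j=\Pr[\,j\in\Int X\mid j\in X\,],\qquad
    e_j=\Pr[\,X\in U,\ j\notin\Int(X+i)\mid j\in X\,].
  \]
  We have $\Pr[X\in U\mid j\notin X]\le y_j$, and so
  $\Pr[X\in U\mid j\in X]\ge2u-y_j$. Splitting $U_j$ according to the
  presence of $i$ gives
  \begin{equation}
    \label{eq:uj}
    2u_j=g_j+\Pr[\,j\in\Int(X+i)\mid j\in X\,]\ \ge\ g_j+2u-y_j-e_j .
  \end{equation}
  If $X\in U$ and $j\notin\Int(X+i)$, then $X-j\in U$. Hence
  $e_j\le y_j$.

  Let $j_1,\dots,j_k$ be distinct elements of $N$. Consider the members
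  of $F_c\cap\pow{N}$ in which $j_m$ is the first term of this sequence
  to occur. They satisfy $j_m\in\Int X$, a property preserved when $X$
  grows, so their density in $\pow{N}$ is at most $2^{-m}g_{j_m}$. By
  criticality, the members containing no term of the sequence have
  density below $2^{-k}/4$. Thus
  $a_0\le\sum_m2^{-m}g_{j_m}+2^{-k}/4$, that is,
  \begin{equation}
    \label{eq:g}
    \sum_m2^{-m}\bigl(\tfrac14-g_{j_m}\bigr)\ \le\ \tfrac14-a_0 .
  \end{equation}

  Next, the sets $X\in U$ with $j_m\in X\setminus\Int(X+i)$ have
  density $e_{j_m}/2$. From each of them delete those of
  $j_1,\dots,j_{m-1}$ that are not in $\Int(X+i)$. This does not change
  $\Int(X+i)$, and it is at most $2^{m-1}$-to-one. Each image $X'$
  satisfies $X'\in U$ and $X'+i\notin F_c$. Moreover $j_m$ is the first
  term of the sequence in $X'\setminus\Int(X'+i)$, so images for
  different $m$ are distinct. Therefore
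  \begin{equation}
    \label{eq:e}
    \sum_m2^{-m}e_{j_m}\ \le\ u-a_1 .
  \end{equation}

  Put $\alpha_j=1/4-g_j+e_j$ and
  $\beta_j=\bigl(\alpha_j-2(u-\theta)\bigr)_+$. Then
  $\beta_j\le1/4+y_j$, and (\ref{eq:uj}) gives
  $2u_j\ge2\theta+1/4-y_j-\beta_j$. By (\ref{eq:g}) and (\ref{eq:e}),
  $\sum_m2^{-m}\alpha_{j_m}\le u-1/4$. For a nonempty sequence with all
  $\beta_{j_m}>0$ it follows that
  \[
    \sum_m2^{-m}\beta_{j_m}\le u-\tfrac14-2(u-\theta)(1-2^{-k})\le\theta-\tfrac14 .
  \]
  Dropping the terms with $\beta_{j_m}=0$ from a sequence cannot
  decrease this sum. So the $\beta_j$ are $(\theta-1/4)$-bounded, and
  Theorem \ref{thm:iso} gives (\ref{eq:adm}).
\qed\end{proof}

\section{Dense FC-families}
\label{sec:fc}

The main result now follows by passing to a critical subfamily.

\begin{theorem}
  \label{thm:main}
  Every family of at least $2^{n-2}$ nonempty subsets of an $n$-element
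  set is an FC-family.
\end{theorem}
\begin{proof}
  Let $F_0$ be the given family and $F_1$ its closure under unions of
  pairs. Choose a minimal $S\subseteq\bigcup F_0$ with
  $|F_1\cap\pow{S}|\ge2^{|S|-2}$. Then $F_c=F_1\cap\pow{S}$ is
  critical, so it is an FC-family by Lemma \ref{lem:critical} and
  Theorem \ref{thm:criterion}. Every union-closed family containing
  $F_0$ contains $F_c$, and thus has an abundant element in $S$.
\qed\end{proof}

\begin{theorem}
  \label{thm:frankl}
  Let $F$ be a union-closed family of subsets of an $n$-element set,
  with a nonempty member. If $|F|\ge2^{n-2}$, then some element belongs
  to at least half of the members of $F$.
\end{theorem}
\begin{proof}
  For $n\le2$, apply Theorem \ref{thm:main} to one nonempty member. Let
  $n\ge3$ and take any element $i$. If it is not abundant, more than
  $2^{n-3}$ members avoid it. At least $2^{n-3}$ of them are nonempty,
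  and Theorem \ref{thm:main} applies to these with $n-1$ in place of
  $n$.
\qed\end{proof}

Finally, we bound how far Theorem \ref{thm:main} could be improved.
The two small examples below are known \cite{sarvate,morris}.

\begin{theorem}
  \label{thm:sharp}\hfill
  \begin{enumerate}
  \item For $n=3,4$ there are $2^{n-2}-1$ nonempty subsets of an
    $n$-element set that do not form an FC-family. Hence $1/4$ is the
    least $c$ such that, for all $n\ge2$, every family of more than
    $c\,2^n$ subsets of an $n$-element set is an FC-family.
  \item For every $n\ge7$ there is a union-closed family of
    $\frac{27}{128}2^n$ nonempty subsets of $\{1,\dots,n\}$ that is not
    an FC-family.
  \end{enumerate}
\end{theorem}
\begin{proof}
  We use Theorem \ref{thm:criterion}. Example \ref{ex:triple} settles
  $n=3$. In the two families below every member contains $\{1,2\}$.
  Suppose that $w$ is admissible and put $s=w_1+w_2$. For $i\ge3$, the
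  up-set $V=\{X:1,2\in X\}$ gives $3w_i\le s$. In particular $s>0$.

  For $n=4$ take $\{\{1,2,3\},\{1,2,4\},\{1,2,3,4\}\}$. The up-set
  $U_1$ gives $5w_1\le3w_2+w_3+w_4$. Adding the same inequality with
  $1$ and $2$ exchanged yields $2s\le4s/3$, a contradiction. Adjoining
  $\emptyset$ to a union-closed family makes no new element abundant.
  So both small examples remain non-FC after $\emptyset$ is adjoined,
  and they then have density $1/4$. Together with Theorem
  \ref{thm:main} this proves (1).

  For (2), take all subsets of $\{1,\dots,n\}$ containing one of
  \[
    \{1,2,3\},\quad\{1,2,4\},\quad\{1,2,5,6\},\quad\{1,2,5,7\}.
  \]
  Their density is $\frac14(1-\frac14\cdot\frac58)=\frac{27}{128}$. The
  up-set $U_6$ consists of the sets that contain $\{1,2\}$ and meet
  $\{3,4,5\}$. It gives $25w_6\le7s+w_3+w_4+w_5\le8s$, and likewise
  $25w_7\le8s$. The up-set $U_1$ has density $27/64$ and gives
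  \[
    37w_1\le27w_2+5w_3+5w_4+3w_5+w_6+w_7 .
  \]
  Adding the same inequality with $1$ and $2$ exchanged yields
  $10s\le2(\frac{13}3+\frac{16}{25})s=\frac{746}{75}s$, a
  contradiction.
\qed\end{proof}

\section{Conclusions and further work}
\label{sec:concl}
We have shown that size alone can certify an FC-family: $2^{n-2}$
nonempty subsets of an $n$-element set suffice. The weights are read
off from a critical subfamily, and no enumeration of union closed
extensions is needed. In a counterexample to Frankl's conjecture, the
nonempty members must therefore make up less than a quarter of the
subsets of every set. A search on small domains can test this
condition by counting.

The constant $1/4$ is optimal for a statement covering all $n$. For
large $n$, the density that forces an FC-family lies between $27/128$
and $1/4$, and its limiting value remains open. By Theorem
\ref{thm:sharp}(2), a proof of Frankl's conjecture at density $27/128$
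cannot proceed by showing that all families of that density are
FC-families. The proofs above have not been machine-checked, and they
could be added to the Isabelle/HOL development of \cite{source}.

\end{document}
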